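# Hyperband with Several Fidelity Parameters: The Price of Not Knowing the Right Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity hyperparameter optimization (HPO) saves computation by judging configurations on small training budgets. If the budget is a single number, choosing it too small is a cheap mistake, because Hyperband can be deepened afterwards. We show that this changes once the budget has a fixed number $d\ge2$ of components whose costs multiply, such as epochs, data and model size.

We use the non-stochastic bandit model with an unknown convergence envelope. Let $R$ be the cost of the cheapest sufficiently accurate budget vector, and let $H$ be the gap-dependent complexity. For randomly sampled configurations, $H\ge4R$ and success probability $2/3$, the minimax total cost is
$$\Theta\big(H\log^{d+1}R+R^2\log^{d-2}R\big).$$
We also prove a tight bound for finitely many configurations, where knowing the right vector would reduce the cost to $H$ up to logarithms. The lower bounds allow perfect reuse of earlier work. A parameter-free anytime algorithm attains the exponent $2$ for every $d$, whereas deterministic deepening through nested maximal budgets needs $R^d$. Finally, we give an intersection condition that determines, up to logarithmic factors and an additive $H$, which guarantees in terms of the set of accurate budgets are attainable.

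## 1 Introduction

Training a model is expensive, so HPO methods compare most configurations after only a fraction of the full training. Hyperband (Li et al., 2018) does this without knowing how quickly such comparisons become reliable. It does need a maximal budget per configuration, and the right value is rarely known in advance. Brandt et al. (2023) therefore proposed to raise this budget in hindsight and to continue the earlier run. Their aim is the guarantee of Hyperband with the right budget, at about the cost of a single run.

This presupposes that there is only one way to raise the budget. In practice one can train for longer, use more data, or enlarge the model, and the cost is roughly the product of these quantities. A user who suspects that the budget was too small does not know which component was too small.

A small example shows the difficulty. Long training on little data prefers one configuration, and short training on much data prefers another. Each experiment costs $R$, and either may be the reliable one. An experiment that settles the matter must use both long training and much data, so it costs $R^2$. With $d$ components, one might expect to need an experiment that is large in all of them, at cost $R^d$.

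We determine the worst-case price for fixed $d\ge2$, product costs and a convergence envelope common to all configurations. It is $R^2\log^{d-2}R$, on top of a search cost that we also determine up to constants (Theorems 6.1 and 6.4). No reuse of earlier work avoids this price. To attain it for every $d$, an algorithm must give up nested maximal budgets (Proposition 6.3). Ours explores incomparable budgets, merges their rankings, and settles their disagreements two at a time.

We then describe all attainable trade-offs between different directions of deepening (Theorem 6.5). This also gives the exact exponent when a shortlist of $L$ configurations may be returned and the failure probability must be below $1/(L+1)$.

## 2 Hyperparameter Optimization

We regard configurations as arms. Fix $d\ge2$. A *budget vector* is an element $r\in\{1,2,\dots\}^d$, and its cost is $c(r)=\prod_a r_a$. Vectors are ordered coordinatewise, and $r\vee r'$ is their coordinatewise maximum. Arm $i$ has validation loss $\ell_i(r)$ at $r$ and final value $\nu_i$. It is *$\epsilon$-optimal* if $\nu_i$ is within $\epsilon$ of the best final value.

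**Assumption 2.1.** There are a non-increasing function $\gamma\ge0$ with infimum $0$, and numbers $b(r)$, such that
$$|\ell_i(r)-b(r)-\nu_i|\le\gamma(r)\qquad\text{for all } i,r .$$

For $d=1$ and $b=0$ this is the usual envelope assumption. The common offset $b$ allows comparisons to become reliable before the losses themselves converge. An *instance* consists of the losses together with such $\nu$, $b$ and $\gamma$, all unknown to the algorithm. We will use two consequences:
$$|\ell_i(r)-\ell_j(r)-(\nu_i-\nu_j)|\le2\gamma(r),\tag{1}$$
$$\ell_i(r)\le\ell_j(r)\ \Longrightarrow\ \nu_i\le\nu_j+2\gamma(r).\tag{2}$$
For $v>0$, let $\gamma^{-1}(v)=\min\{c(r):\gamma(r)<v\}$.

We account for cost in two ways.

- **No reuse.** Evaluating arm $i$ at $r$ costs $c(r)$ and reveals only $\ell_i(r)$. All our upper bounds hold in this model.
- **Perfect reuse.** The evaluation reveals $\ell_i(r')$ for all $r'\le r$, and the total cost is the number of distinct pairs $(i,r')$ revealed so far. Thus no work is ever paid for twice. All our lower bounds hold in this model, with $b=0$.

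The *minimax cost* of a class of instances is the least $B$ for which some randomized algorithm of cost at most $B$ returns an $\epsilon$-optimal arm with probability at least $2/3$ on every instance of the class. The algorithm may depend on the class and on $\epsilon$.

Throughout, $\log v$ means $\max\{1,\log_2v\}$. Constants, including those hidden in $O$, $\Omega$ and $\Theta$, depend only on $d$.

## 3 Hyperband

We briefly recall the case of a scalar budget.

### 3.1 Successive Halving

Successive Halving (SH; Karnin et al., 2013) alternates between dropping the worse half of the arms and doubling the training of the rest. Jamieson and Talwalkar (2016) showed that it finds the best of $n$ arms at cost
$$O\Big(\log n\sum_{i\ge2}\gamma^{-1}\big((\nu_i-\nu_1)/2\big)\Big).$$
They also observed that repeated doubling removes the need to know this quantity, at the loss of a constant factor.

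### 3.2 Hyperband and Iterative Deepening

When arms are sampled at random, their number must be chosen as well. Hyperband runs SH for a geometric sequence of sample sizes, called brackets. Iterative Deepening Hyperband (Brandt et al., 2023) enlarges the brackets of a finished run when the maximal budget grows, and so avoids repeating its evaluations.

## 4 Related Work

The closest works are those of Section 3. Brandt et al. (2024) extend the analysis of incremental SH and also treat asynchronous SH (Li et al., 2020). Fiegel et al. (2020) obtain nearly optimal rates for multi-fidelity optimization with unknown bias. In all these analyses, each cost corresponds to one fidelity, and the most expensive fidelity used is at least as trustworthy as the others. This is the property that fails for budget vectors.

Several simultaneous fidelities appear in benchmarks such as JAHS-Bench-201 (Bansal et al., 2022) and in Bayesian optimization (Kandasamy et al., 2017; Wu et al., 2019), where a Gaussian process specifies how they are related. In multi-fidelity best-arm identification, bounds on the biases are given (Poiani et al., 2024). We are not aware of earlier matching bounds for a multi-dimensional fidelity with unknown bias.

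Several of our tools have precedents. Comparing two anisotropic estimators at the coordinatewise maximum of their bandwidths is due to Kerkyacharian et al. (2001). Our playoff score is modeled on the selection rule of Goldenshluger and Lepski (2011). Our search adapts the multiway merge, and its mix of sorted and direct access resembles that of Fagin et al. (2003). Charging an algorithm separately for each scale on which a solution may hide is familiar from restart strategies (Luby et al., 1993).

## 5 Multi-Dimensional Deepening

Call a budget vector *dyadic* if its coordinates are powers of two. The *level* $X_k$ is the set of dyadic vectors of cost $2^k$, so
$$|X_k|=\binom{k+d-1}{d-1}=\Theta\big((k+1)^{d-1}\big).$$
Write $G_K=X_0\cup\dots\cup X_K$. Rounding a vector up to a dyadic one multiplies its cost by at most $2^d$.

### 5.1 Merging

Each vector of a level ranks some arms, but only one of these rankings may be reliable. Promoting the top arms of every ranking would enlarge the next pool by the number of rankings. Instead, each vector of the next level decides for itself how far to follow each ranking.

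**Algorithm 1: Merge$(S,h,K)$**, for a set $S$ of at most $h$ arms.

1. Evaluate all arms of $S$ at $\mathbf 1=(1,\dots,1)$. Let $Q_{\mathbf 1}$ list them by increasing loss.
2. For $k=1,\dots,K$ and each $y\in X_k$:
   - Copy the lists $Q_x$, $x\in X_{k-1}$, and evaluate their first entries (*heads*) at $y$.
   - Repeat the following while some copy is nonempty and fewer than $\lfloor h/2^k\rfloor+|X_{k-1}|$ distinct arms have been evaluated at $y$. Choose a copy whose head has the smallest loss at $y$, delete that head, and evaluate the new head, if any, at $y$.
   - Let $Q_y$ list the arms evaluated at $y$ by increasing loss.
3. For each $x\in G_K$, return the first arm $i_x$ of $Q_x$, called the *leader* at $x$.

An arm is paid for at most once at each vector.

### 5.2 Playoff

The leaders may disagree, and there is no largest vector in $G_K$ to decide between them. However, $x\vee y$ is reliable as soon as one of $x$ and $y$ is. We therefore compute
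$$s(x)=\max_{y\in G_K}\big[\ell_{i_x}(x\vee y)-\ell_{i_y}(x\vee y)\big],\qquad x\in G_K,$$
and return the leader at a vector of smallest score.

A *run with parameters $(h,K)$* on $n\le h$ given arms consists of Merge followed by the playoff.

For sampled arms, let $h\ge2^K$ be a power of two. A run then calls Merge on each of $K+1$ brackets, formed by the first $h,h/2,\dots,h/2^K$ sampled arms. The leader at $x$ is the arm of smallest loss at $x$ among the leaders of all brackets, and a single playoff follows.

### 5.3 Deepening

The anytime algorithms perform runs in stages $t=1,2,\dots$.

- **MD-SH**, for $n$ given arms, uses $h_t=2^t/(t^{d-1}\log n)$. It skips the stage if $h_t<n$.
- **MD-HB**, for sampled arms, uses the largest $h_t\in\{1,2,4,\dots\}$ with $h_t\le2^t/t^{d+1}$. It skips the stage if there is none.

In both cases, $K_t$ is the largest $K$ with $2^K\le h_t$ and $4^K(K+1)^{d-2}\le2^t$. Losses known from earlier stages are looked up, which changes no decision.

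Stage $t$ costs at most $C_02^t$ for a constant $C_0$ (Appendix A.2). Whenever the total allowance is raised to $B$, we execute the outstanding stages with $C_02^{t+1}\le B$ and recommend the result of the last one.

## 6 Theoretical Results

We treat given arms first, then sampled arms, and then general guarantees. All proofs are in Appendix A.

### 6.1 Multi-Dimensional Successive Halving

Consider $n\ge2$ arms with $\nu_1\le\dots\le\nu_n$ and gaps $\Delta_i=\nu_i-\nu_1$. For $\epsilon\ge0$, put $u=\max\{\epsilon,\Delta_2\}$ and assume $u>0$. Every arm with gap below $u$ is $\epsilon$-optimal. The *right budget* and the *complexity* of the instance are
$$R=\gamma^{-1}(u/8),\qquad H=\sum_{i=1}^n\gamma^{-1}\big(\max\{u,\Delta_i\}/8\big).$$
Here $H$ is the analogue of the sum in Section 3.1. Each arm is charged for the cheapest vector that resolves its gap, in whichever direction that vector lies. We always have $\max\{n,R\}\le H\le nR$, so the range in the next theorem covers all cases up to a factor of four.

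**Theorem 6.1 (Minimax cost for given arms).** *Let $d,n,R\ge2$, $\epsilon\ge0$ and $4\max\{n,R\}\le H\le4nR$. The $n$-armed instances with complexity at most $H$ and right budget at most $R$ have minimax cost*
$$\Theta\Big(H\,\log\frac{nR}{H}\,\log^{d-1}R\;+\;R^2\log^{d-2}R\Big),$$
*both with perfect reuse and without reuse. The upper bound is attained deterministically.*

The most aggressive bracket of Hyperband is designed for $n\approx H\approx R$. In that regime the second term is at least of order $nR$, the cost of training every arm at the right vector. Not knowing the direction can thus cancel the entire gain of early stopping, even if the number $R$ is known.

**Theorem 6.2 (Anytime guarantee).** *MD-SH is deterministic and uses none of $\gamma,\epsilon,H,R$. For a constant $C$, on every instance it recommends an $\epsilon$-optimal arm whenever*
$$B\ge C\big(H\log n\,\log^{d-1}H+R^2\log^{d-2}R\big).$$

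If $nR/H\ge n^\theta$ for some $\theta\in(0,1]$, then $R\ge H^\theta$. In that case the two theorems agree up to a factor depending only on $d$ and $\theta$.

The direct extension of iterative deepening can be much more expensive. Call a procedure *nested* if it has the following form:

- It performs runs with maximal budgets $r^{(1)}\le r^{(2)}\le\cdots$, each chosen at the start of its run, possibly adaptively and at random.
- Run $t$ evaluates only at vectors $r\le r^{(t)}$, and at least once at $r^{(t)}$ itself.
- The recommendation changes only when a run is complete.

**Proposition 6.3 (Nested deepening).** *Let $R\ge2$ and $0\le q<d$ be integers, and let $B<R^{q+1}$. For every nested procedure there is a two-armed instance with right budget $R$ on which the recommendation at cost $B$ fails to be $\epsilon$-optimal with probability at least $(d-q)/(2d)$. In particular, deterministic nested procedures need cost $R^d$.*

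### 6.2 Multi-Dimensional Hyperband

Now let arms be drawn independently from a distribution whose members satisfy Assumption 2.1 with common $b$ and $\gamma$. Let $\nu_*>-\infty$ be the essential infimum of the final value, and let $\Delta=\nu-\nu_*$. For $\epsilon>0$, define
$$\alpha=\mathbb P(\Delta\le\epsilon/4),\qquad \tau(\Delta)=\gamma^{-1}\big(\max\{\epsilon,\Delta\}/16\big).$$
The right budget is now $R=\tau(0)$, and the complexity is $H=\mathbb E[\tau(\Delta)]/\alpha$. Note that $H\ge\max\{R,1/\alpha\}$.

**Theorem 6.4 (Minimax cost for sampled arms).** *Let $d\ge2$ and $\epsilon>0$.*

*a) For $R\ge2$ and $H\ge4R$, the distributions with complexity at most $H$ and right budget at most $R$ have minimax cost*
$$\Theta\big(H\log^{d+1}R+R^2\log^{d-2}R\big),$$
*both with perfect reuse and without reuse.*

*b) Let $\delta\in(0,1)$ and $H_\delta=H\ln(2/\delta)$. For a constant $C$, every distribution, and every*
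$$B\ge C\big(H_\delta\log^{d+1}H_\delta+R^2\log^{d-2}R\big),$$
*the recommendation of MD-HB is $\epsilon$-optimal with probability at least $1-\delta$.*

### 6.3 Attainable Guarantees

A user may consider some directions more plausible than others, or may be content with a shortlist. We now cover both possibilities in the setting of Section 6.1.

An *up-set* is a nonempty, upward closed set $V$ of budget vectors. Write $c(V)=\min_{r\in V}c(r)$. The *adequate region* of an instance is the up-set $U=\{r:\gamma(r)<u/8\}$, so that $R=c(U)$.

A *guarantee* is a function $\beta$ from up-sets to $[1,\infty]$. It states what we are willing to pay for each possible adequate region. Call $\beta$ *$L$-linked* if any up-sets $U_0,\dots,U_L$, not necessarily distinct, satisfy
$$\min_{i\ne j}c(U_i\cap U_j)\le\max_m\beta(U_m).$$
For $L=1$ this reads $c(U\cap V)\le\max\{\beta(U),\beta(V)\}$.

**Theorem 6.5 (Characterization).** *Let $L\ge1$. Consider algorithms that return at most $L$ arms and succeed if one of them is $\epsilon$-optimal.*

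*a) If $\beta$ is $L$-linked, then a deterministic anytime algorithm succeeds on every instance as soon as $B\ge CZ\log^{2d-1}Z$, where $Z=H+\beta(U)$. It only compares losses at equal vectors, and it needs only (2) in place of the inequality in Assumption 2.1.*

*b) Suppose a randomized algorithm, which may know $B$, succeeds with probability greater than $L/(L+1)$ on every $(L+1)$-armed instance whenever $B\ge\beta(U)$. Then $\beta$ is $L$-linked.*

We note two consequences for $L=1$.

First, suppose a cheapest adequate vector $r^*$ is known. Set $\beta(V)=c(r^*)$ if $r^*\in V$, and $\beta(V)=\infty$ otherwise. Part a) gives cost $O(H\log^{2d-1}H)$. The quadratic term is therefore the price of not knowing this vector.

Second, doing well along the diagonal forces the exponent $d$ elsewhere. Suppose a $1$-linked $\beta$ satisfies $\beta(V_t)\le At^d$ for some $A\ge1$ and all $V_t=\{r\ge t\mathbf 1\}$. Take $U=\{r_1\ge R\}$ with an integer $R\ge2A$, and $t=\lfloor R/(2A)\rfloor$. Then $c(U\cap V_t)=Rt^{d-1}>\beta(V_t)$, so $\beta(U)\ge Rt^{d-1}$.

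For general $L$, let $\lambda_d(L)$ be the largest possible minimum pairwise total variation distance among $L+1$ probability vectors on $d$ points.

**Corollary 6.6 (Shortlists).** *A shortlist of $L$ arms containing an $\epsilon$-optimal arm can be found deterministically at cost $O(Z\log^{2d-1}Z)$, where $Z=H+R^{1+\lambda_d(L)}$. Every algorithm of cost below $2^{-d}R^{1+\lambda_d(L)}$ fails with probability at least $1/(L+1)$ on some $(L+1)$-armed instance with right budget at most $R$.*

Distance $1$ means disjoint supports, so $\lambda_d(L)=1$ exactly when $L<d$. At this failure probability, a shortlist lowers the exponent if and only if it has at least $d$ entries. For $d=2$ the exponent is $1+1/L$.

### 6.4 Scope of the Quadratic Lower Bound

The quadratic term arises from two-armed instances with losses in $\{0,1\}$ and envelopes $\mathbb 1\{r\not\ge x\}$, where $c(x)\le R$ (Appendix A.3, Step 1). It survives two natural restrictions.

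- **Power-law envelopes.** The function $\sum_a x_a/r_a$ is also a valid envelope, and it equals $1/9$ at $r=9d\,x$. Hence the bound holds, with another constant, even if $\gamma(r)=\sum_aC_a/r_a$ and only the $C_a$ are unknown.
- **Monotone learning curves.** The losses jump only when a coordinate passes from $t-1$ to some $t\le R$. Adding the common offset $b(r)=2R^2\sum_a1/r_a$ therefore makes every loss strictly decreasing in every coordinate, and it reveals nothing.

The term does disappear if both $b=0$ and $\ell_i(r)\ge\nu_i$ are known. Then the arm with the smallest loss observed by Merge has gap below $u/8$ by Lemma A.1, and no playoff is needed.

## 7 Conclusion and Future Work

With one fidelity parameter, the right budget can be found in hindsight at the loss of a constant factor. With any fixed larger number of parameters and product costs, the worst-case price is the square of the right budget, up to a logarithmic factor that we have determined. Reusing old evaluations does not lower this price, but knowing the direction or accepting a long enough shortlist does.

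Our results are theoretical and concern the worst case. It remains to be measured how often incomparable budgets disagree on real benchmarks. Shortlists with larger failure probability and model-based sampling of configurations are also left open.

## A Proofs

### A.1 Merging and Playoff

**Lemma A.1.** *Let arm $1$ be a best arm of $S$, let $\Delta_i=\nu_i-\nu_1$, and let $u>0$. Suppose that*
$$h\ge2^d\sum_{i\in S}\gamma^{-1}\big(\max\{u,\Delta_i\}/8\big),\qquad 2^K\ge2^d\gamma^{-1}(u/8).$$
*Then Merge evaluates arm $1$ at some $x\in G_K$ with $\gamma(x)<u/8$.*

*Proof.* Let $x_k$ minimize $\gamma$ on $X_k$, and put $g_k=\gamma(x_k)$. Doubling a coordinate shows that $g_k$ is non-increasing. By rounding up, there is a first $k^*\le K$ with $g_{k^*}<u/8$. We show by induction that arm $1$ belongs to $Q_{x_k}$ for all $k\le k^*$. This is clear for $k=0$. Let $1\le k\le k^*$ and $g=g_{k-1}$, so that $g\ge u/8$.

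*Step 1: There are few contenders.* Let $T=\{i\in S:\Delta_i\le4g\}$. For $i\in T$ we have $\max\{u,\Delta_i\}/8\le g$. A vector $r$ with $\gamma(r)<g$ rounds up to a dyadic vector of level at least $k$, so $c(r)\ge2^{k-d}$. Each $i\in T$ therefore contributes at least $2^{k-d}$ to the sum in the hypothesis. Hence $|T|\le\lfloor h/2^k\rfloor$.

*Step 2: Only contenders are deleted.* Consider the merge at $y=x_k$, as long as arm $1$ has not been evaluated there. The copy of $Q_{x_{k-1}}$ still contains arm $1$, and its head $j$ precedes arm $1$. Thus $\Delta_j\le2g$ by (2). A deleted head $i$ satisfies $\ell_i(y)\le\ell_j(y)$, so $\Delta_i\le\Delta_j+2g_k\le4g$. Hence $i\in T\setminus\{1\}$.

Every arm evaluated at $y$ has been deleted from some copy or is a current head. So at most $|T|-1+|X_{k-1}|$ arms have been evaluated, and some copy is nonempty. The loop therefore cannot end before arm $1$ is evaluated. ∎

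**Lemma A.2.** *Let $\nu_\circ$ be a lower bound on the final values of all leaders. For every $x\in G_K$, the arm $\hat\imath$ returned by the playoff satisfies*
$$\nu_{\hat\imath}-\nu_\circ\le2(\nu_{i_x}-\nu_\circ)+4\gamma(x).$$

*Proof.* Since $\gamma(x\vee y)\le\gamma(x)$ for all $y$, (1) gives $s(x)\le\nu_{i_x}-\nu_\circ+2\gamma(x)$. Let $\hat\imath=i_y$, where $y$ has the smallest score. Applying (1) at $x\vee y$ gives
$$\nu_{\hat\imath}-\nu_{i_x}\le s(y)+2\gamma(x)\le s(x)+2\gamma(x).$$
Combining the two inequalities proves the claim. ∎

**Lemma A.3.** *Merge on $n\le h$ arms costs*
$$O\big(h\log(n2^K/h)\,(K+1)^{d-1}+2^K(K+1)^{2d-2}\big),$$
*and the playoff costs $O\big(4^K(K+1)^{d-2}\big)$.*

*Proof.* A vector of level $k$ costs Merge at most $\min\{n2^k,h\}+2^k|X_{k-1}|$, with $X_{-1}=\emptyset$. The terms $n2^k$ that are at most $h$ sum to at most $2h$. There are $O(\log(n2^K/h))$ other levels. Together with $|X_k|\le(K+1)^{d-1}$, this gives the first bound.

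The playoff costs at most $\sum_{x,y\in G_K}c(x\vee y)$. Comparable pairs contribute at most $2^K(K+1)^{2d}=O(4^K)$.

For an incomparable pair, let $w$ be its coordinatewise minimum, and write $x=wx'$ and $y=wy'$ coordinatewise. Then $c(x\vee y)=c(w)c(x')c(y')$. The set $A$ of coordinates where $x'$ exceeds $1$ is nonempty and proper, and $y'$ equals $1$ on $A$.

Given $A$ and the levels of $x'$ and $y'$, these two vectors are determined by $|A|-1$ and $d-|A|-1$ exponents, respectively. So there are at most $2^d(K+1)^{d-2}$ choices for each pair of levels. Both $c(x')$ and $c(y')$ are at most $2^K/c(w)$. The incomparable pairs therefore contribute at most
$$2^d(K+1)^{d-2}\sum_{w\text{ dyadic}}c(w)\Big(\frac{2^{K+1}}{c(w)}\Big)^2=4^{K+d+1}(K+1)^{d-2},$$
where we used $\sum_w1/c(w)=2^d$. ∎

### A.2 Upper Bounds in Theorems 6.1, 6.2 and 6.4

*Step 1: One run on given arms.* Suppose $h\ge2^dH$ and $2^K\ge2^dR$, and take $x$ from Lemma A.1. By (2), the leader at $x$ has gap at most $2\gamma(x)$. By Lemma A.2 with $\nu_\circ=\nu_1$, the output has gap at most $8\gamma(x)<u$, so it is $\epsilon$-optimal.

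With $h=2^dH$ and $K=d+\lceil\log_2R\rceil$, Lemma A.3 gives the upper bound of Theorem 6.1.

*Step 2: One run on sampled arms.* Suppose $h\ge5\cdot2^dH_\delta$ and $h\ge2^K\ge2^dR$. Let $n_0$ be the smallest of $1,2,4,\dots$ that is at least $\ln(2/\delta)/\alpha$. Then $n_0\le2\ln(2/\delta)/\alpha\le h$. Let $S$ be the bracket of size $\max\{n_0,h/2^K\}$. With probability at least $1-\delta/2$, it contains an arm with $\Delta\le\epsilon/4$.

We claim that $W=\sum_{i\in S}\tau(\nu_i-\nu_*)$ is at most $h/2^d$ with probability at least $1-\delta/2$.

- **Case 1:** $|S|=h/2^K$. Then $W\le hR/2^K\le h/2^d$ always.
- **Case 2:** $|S|=n_0$. The summands are independent and lie in $[0,R]$, and $\mathbb EW=n_0\alpha H\le2H_\delta$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{W/R}\le e^{2\mathbb EW/R}$. By Markov's inequality, $W\le4H_\delta+R\ln(2/\delta)\le5H_\delta$ with probability at least $1-\delta/2$.

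Suppose both events occur, and put $u=\epsilon/2$. The gaps $\Delta_i$ within $S$ satisfy $\Delta_i\ge\nu_i-\nu_*-\epsilon/4$. Hence
$$\max\{u,\Delta_i\}\ge\tfrac12\max\{\epsilon,\nu_i-\nu_*\}.$$
Lemma A.1 now applies to $S$ and gives a vector $x$ with $\gamma(x)<\epsilon/16$ at which the best arm of $S$ is evaluated. By (2), the overall leader at $x$ satisfies $\nu_{i_x}-\nu_*\le\epsilon/4+2\gamma(x)$. Lemma A.2 with $\nu_\circ=\nu_*$ bounds the gap of the output by $\epsilon/2+8\gamma(x)<\epsilon$.

By Lemma A.3, the $K+1$ brackets and the playoff cost
$$O\big(h(K+1)^{d+1}+4^K(K+1)^{d-2}\big).$$
Taking $\delta=1/3$ and the smallest admissible $K$ and $h$ gives the upper bound of Theorem 6.4a.

*Step 3: Deepening.* We have $K_t+1\le t$ and $2^{K_t}\le h_t$. The cost bounds above thus show that stage $t$ of either algorithm costs at most $C_02^t$. The stages executed under allowance $B$ cost at most $B$ in total. The largest admissible $t$ is not random and satisfies $2^t>B/(4C_0)$.

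For fixed $m$, the inequality $2^t/t^m\ge Y$ holds once $2^t$ exceeds a sufficiently large multiple of $Y\log^mY$. Use this with $m=d-1$ and $Y=2^{d+1}H\log n$ for MD-SH, recalling $n\le H$. For MD-HB, use $m=d+1$ and $Y=10\cdot2^dH_\delta$. For large $C$, it follows that $h_t$ meets the requirement of Step 1 or Step 2, and that $h_t\ge2^{d+1}R$.

The term $CR^2\log^{d-2}R$ then ensures $K_t\ge d+\lceil\log_2R\rceil$. So Step 1 or Step 2 applies to the last stage, which proves Theorems 6.2 and 6.4b. ∎

### A.3 Lower Bounds in Theorems 6.1 and 6.4

By rescaling losses and envelopes, we may assume $\epsilon<1$ in all lower bounds, here and below. Fix an algorithm of cost at most $B$ under perfect reuse that succeeds with probability at least $2/3$ on the class. Put $k_0=\lfloor\log_2R\rfloor\ge1$. Call a pair $(i,x)$ *seen* if $\ell_i(x)$ is revealed. We use two facts.

First, the boxes $\{r:x_a/2<r_a\le x_a\text{ for all }a\}$ of distinct dyadic vectors $x$ are disjoint, and each has at least $2^{-d}c(x)$ elements. If $(i,x)$ is seen, its whole box is revealed for arm $i$. Hence, on any instance of the class,
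$$B\ge2^{-d}\sum_i\sum_{x\text{ dyadic}}c(x)\,\mathbb P\big((i,x)\text{ is seen}\big).\tag{3}$$

Second, let $I_0$ and $I$ be instances of the class with disjoint sets of $\epsilon$-optimal arms. Run the algorithm on both with the same randomness. If the runs coincide, one of them fails. So, with probability at least $1/3$, the run on $I_0$ reveals an entry at which the two instances differ. The same holds for sampled arms when the two sequences of arms are coupled.

*Step 1: The quadratic term.* Let $y=(1,\dots,1,2^{k_0})$ and $\Phi=\{x\in X_{k_0}:x_d=1\}$. Then
$$|\Phi|=\binom{k_0+d-2}{d-2}=\Omega(\log^{d-2}R).$$
Define $I_0$ by
$$(\ell_1(r),\ell_2(r))=\begin{cases}(1,0)&\text{if } r\ge y,\\(0,1)&\text{otherwise,}\end{cases}$$
and give all other arms the constant loss $9$. Arm $2$ is best, and $\mathbb 1\{r\not\ge y\}$ is an envelope.

For $x\in\Phi$, obtain $I_x$ by changing the pair of losses to $(0,1)$ at all $r\ge x\vee y$. In $I_x$ the pair equals $(0,1)$ at every $r\ge x$. Thus arm $1$ is best, and $\mathbb 1\{r\not\ge x\}$ is an envelope.

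All these instances have right budget $2^{k_0}\le R$. Their complexity is at most $2R+n\le H$, because $\gamma^{-1}(9/8)=1$.

By the second fact, for each $x\in\Phi$, the run on $I_0$ sees some arm at $x\vee y$ with probability at least $1/3$. These vectors are distinct and cost $4^{k_0}$ each. So (3) gives
$$B\ge2^{-d}\,4^{k_0}|\Phi|/3=\Omega(R^2\log^{d-2}R).$$

For sampled arms, let each arm be a copy of arm $1$ or arm $2$ with probability $1/2$ each, using the same choices in all instances. The complexity is at most $2R$, and the argument is unchanged.

*Step 2: The search term for given arms.* In $I_0$, arm $i$ has constant loss $v_i=40^i$, and $\gamma=0$. For $i\ge2$ and dyadic $x$, obtain $I_{i,x}$ by setting $\ell_i(r)=-v_i$ for all $r\ge x$. Then arm $i$ is the only $\epsilon$-optimal arm, and $2v_i\mathbb 1\{r\not\ge x\}$ is an envelope.

Each arm $j>i$ has gap at least $41v_i$ and contributes $1$ to the complexity. Each other arm contributes at most $c(x)$. So $I_{i,x}$ belongs to the class if $c(x)\le R$ and $i\,c(x)\le H/2$. For every such pair, the run on $I_0$ sees $(i,x)$ with probability at least $1/3$.

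For $x\in X_k$ with $k\le k_0$, we have $H/2^{k+1}\ge2$. The number of admissible $i$ is therefore
$$\min\{n,\lfloor H/2^{k+1}\rfloor\}-1\ge\tfrac16\min\{n,H/2^k\}.$$
By (3),
$$B\ge\frac{2^{-d}}{18}\sum_{k=0}^{k_0}|X_k|\min\{n2^k,H\}.$$
Let $m=\max\{0,\lfloor\log_2(nR/H)\rfloor\}$, so that $m\le k_0$. At least $(m+1)/2$ integers $k$ lie in $[k_0-m/2,k_0]$. Each of them satisfies $k\ge k_0/2$ and, since $H\le4nR$, also $n2^k\ge H/8$. Hence $B=\Omega\big(H\log(nR/H)\log^{d-1}R\big)$. Together with Step 1, this completes Theorem 6.1.

*Step 3: The search term for sampled arms.* An arm has type $j\in\{1,\dots,k_0\}$ with probability $2^{-j}$, and type $k_0+1$ with probability $2^{-k_0}$. In $I_0$, type $j$ has constant loss $v_j=40^{k_0+2-j}$. The best type is $k_0+1$, and the complexity is $2^{k_0}\le H$.

Let $1\le j\le k\le k_0$ and $x\in X_k$. Mark each arm of type $j$ independently with probability $\rho=2^{k+2}/H\le1$. In $I_{j,x}$, marked arms have loss $-v_j$ at all $r\ge x$, and nothing else changes. Exactly the marked arms are $\epsilon$-optimal, so $\alpha=2^{-j}\rho$.

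With the envelope $2v_j\mathbb 1\{r\not\ge x\}$, types below $j$ have $\tau=1$, since their gaps are at least $41v_j$. The remaining types have total probability $2^{1-j}$ and $\tau\le2^k$. So the right budget is at most $R$, and the complexity is at most
$$\frac{1+2^{k+1-j}}{2^{-j}\rho}\le\frac{3\cdot2^k}{\rho}\le H .$$

Let $N_{j,x}$ be the number of arms of type $j$ seen at $x$ in the run on $I_0$. Given the types, that run is independent of the marks. It therefore sees a marked arm at $x$ with probability at most $\rho\,\mathbb EN_{j,x}$. By the second fact, $\mathbb EN_{j,x}\ge H/(12\cdot2^k)$. Summing over $j$ and $x$ in (3) gives
$$B\ge\frac{2^{-d}H}{12}\sum_{k=1}^{k_0}k\,|X_k|=\Omega(H\log^{d+1}R).$$
Together with Step 1, this completes Theorem 6.4a. ∎

### A.4 Proof of Proposition 6.3

For a coordinate $a$ and an arm $m\in\{1,2\}$, define $I_{a,m}$ by $\ell_m(r)=0$ if $r_a\ge R$, with all other losses equal to $1$. Arm $m$ is best. The envelope $\mathbb 1\{r_a<R\}$ gives right budget $R$.

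Run the procedure on the table whose entries are all $1$. Let $\bar r$ be the largest of its maximal budgets that has cost at most $B$, or $\mathbf 1$ if there is none. At most $q$ coordinates of $\bar r$ reach $R$. So for some fixed $a$, the event $\bar r_a<R$ has probability at least $(d-q)/d$.

On this event, use the same randomness on $I_{a,1}$ and $I_{a,2}$. All runs with maximal budget at most $\bar r$ observe only ones, and no later run can be completed at cost $B$. The recommendation is thus the same on both instances, and it is wrong on one of them. One of the two error probabilities is therefore at least $(d-q)/(2d)$. For the last statement, take $q=d-1$. ∎

### A.5 Proof of Theorem 6.5 and Corollary 6.6

**Part a).** We describe a stage with parameter $z=2^t\ge n$ that costs $O(z\log^{2d-1}z)$ and succeeds if $z\ge H+\beta(U)$. Running the stages in increasing order then proves the claim.

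*Step 1: Evaluations.* Run Merge with $h=2^dz$ and $K=d+t$. Evaluate every leader at every vector of $G_K$. There are at most $(K+1)^d$ leaders, so the cost bound follows from Lemma A.3. Each vector of $G_K$ now ranks all leaders, with ties broken in a fixed order.

*Step 2: Selection.* A *claim* is a pair $p=(i_p,V_p)$ of a leader and an up-set with $\beta(V_p)\le z$. Only the set $V_p\cap G_K$ will matter, so there are effectively finitely many claims. If there are none, return any arm.

Two claims *meet* if $V_p\cap V_q\cap G_K\ne\emptyset$. By rounding up, they meet whenever $c(V_p\cap V_q)\le z$. Since $\beta$ is $L$-linked, every claim meets itself, and among any $L+1$ claims some two meet.

The *rivals* of $p$ are the leaders ranked at least as high as $i_p$ at some vector of $V_p\cap G_K$. They include $i_p$. Repeatedly select a remaining claim with the fewest rivals, and discard all claims that meet it. The selected claims do not meet each other, so there are at most $L$ of them. Return their arms.

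*Step 3: Correctness.* Let $z\ge H+\beta(U)$. Lemma A.1, whose proof uses only (2), gives a vector $x\in U\cap G_K$ at which Merge evaluates the best arm. Let $g<u/8$ be the maximum of $\gamma$ on $U\cap G_K$. Then $p=(i_x,U)$ is a claim. By (2), its arm has gap at most $2g$, and all its rivals have gap at most $4g$.

The claim $p$ is discarded because of some selected claim $q$, possibly $p$ itself, that has no more rivals than $p$. Let $y\in U\cap V_q\cap G_K$. Suppose all rivals of $p$ were ranked strictly above $i_q$ at $y$. Then they would all be rivals of $q$ and different from $i_q$, so $q$ would have more rivals than $p$.

Hence $i_q$ is ranked at least as high at $y$ as some rival of $p$. By (2), its gap is at most $6g<u$.

**Part b).** We show the following statement. If $B<c(U_i\cap U_j)$ for all $i\ne j$, then every algorithm of cost at most $B$ fails with probability at least $1/(L+1)$ on some $(L+1)$-armed instance whose adequate region is one of $U_0,\dots,U_L$. Part b) follows by taking a family that violates the linking condition and $B=\max_m\beta(U_m)$.

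Number the arms $0,\dots,L$, and define $I_m$ by
$$\ell_i(r)=\begin{cases}\mathbb 1\{r\notin U_i\}&\text{if } c(r)\le B,\\ \mathbb 1\{i\ne m\}&\text{if } c(r)>B,\end{cases}\qquad\nu_i=\mathbb 1\{i\ne m\}.$$
A vector of cost at most $B$ lies in at most one $U_i$. So $\ell_i(r)=\nu_i$ for all $i$ and all $r\in U_m$. Thus $\mathbb 1\{r\notin U_m\}$ is an envelope, with adequate region $U_m$.

An algorithm of cost at most $B$ reveals no entry with $c(r)>B$. Its output therefore has the same distribution on all $I_m$. Some arm $m$ is omitted with probability at least $1/(L+1)$, and omitting it is a failure on $I_m$. ∎

**Proof of Corollary 6.6.** Write $\lambda=\lambda_d(L)$. For probability vectors $w$ and $w'$ at total variation distance $D$, we have $\sum_a\max\{w_a,w'_a\}=1+D$.

For the upper bound, it suffices to show that $\beta(V)=c(V)^{1+\lambda}$ is $L$-linked. Given $U_0,\dots,U_L$, let $\bar R=\max_mc(U_m)$. A cheapest vector $r^m\in U_m$ satisfies $r^m_a\le\bar R^{\,w^m_a}$ for all $a$, for some probability vector $w^m$. Some pair $w^i,w^j$ with $i\ne j$ has distance at most $\lambda$. Then
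$$c(U_i\cap U_j)\le c(r^i\vee r^j)\le\bar R^{\,1+\lambda}=\max_m\beta(U_m).$$

For the lower bound, take $w^0,\dots,w^L$ at pairwise distance at least $\lambda$, and let
$$U_m=\{r:r_a\ge\lfloor R^{w^m_a}\rfloor\text{ for all }a\}.$$
Then $c(U_m)\le R$, and $c(U_i\cap U_j)\ge2^{-d}R^{1+\lambda}$ for $i\ne j$. The statement proved in part b) gives the claim. ∎
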